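# Exact threshold guarantees and a multi-item approximation scheme for last-minute offers

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with $m$ identical items sends an offer to a chosen set of customers, who accept independently with known probabilities and are served in uniformly random order. For $m=1$, Cominetti, Correa, Rothvoß and San Martín proved that a threshold strategy earns at least $2/3$ of the optimal expected revenue, and they gave a polynomial time approximation scheme. We strengthen both results.

We determine, for every $m$, the exact worst-case ratio between the best threshold strategy and the best set of customers. The ratio equals $1-e^{-2}\approx 0.865$ for one item, is smallest for two items, and always exceeds $0.855$. We also give a deterministic approximation scheme for any number of items, which allows each customer's offer to be chosen from an explicit finite menu. With $N$ options in total, it earns a fraction $1-\varepsilon$ of the optimum using $O(N\log N)+(1/\varepsilon)^{O(\log(1/\varepsilon))}$ arithmetic operations, independently of $m$.

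**Keywords:** last-minute offers, threshold strategies, Poisson approximation, approximation schemes.

## 1 Introduction

We study the last-minute offer problem of Cominetti, Correa, Rothvoß and San Martín [4]. A seller has $m$ perishable items and time for a single round of offers. For each customer she knows the probability of acceptance and the value of a sale. The items go to the first customers who accept, and the order of the replies is uniformly random. She must decide whom to contact.

Think of a theater with a few empty seats on the afternoon of a performance. If it writes to few subscribers, seats stay empty. If it writes to many, its most valuable subscribers may find the seats gone. The simplest compromise is a *threshold strategy*, which contacts the $k$ most valuable customers for some $k$. This need not be optimal, since one reliable customer can be more useful than many unreliable ones of slightly higher value. Two questions follow: how much can thresholds lose, and how efficiently can the loss be recovered?

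On the first question, [4] proves that thresholds earn $2/3$ of the optimum for $m=1$, and a fraction $1-O(1/\sqrt m)$ in general. Arnosti and Ma [1], building on Chawla, Devanur and Lykouris [3], obtain the guarantee
$$\gamma_m=1-e^{-m}m^m/m!,$$
which is better for $m\ge2$. Their benchmark is a seller who sees all replies in advance, and against that benchmark $\gamma_m$ cannot be improved. We compare directly with the optimal set and find the exact ratio $\rho_m$ for every $m$ (Theorem 9). The guarantee rises from $0.667$ to $0.865$ for one item and from $0.729$ to $0.856$ for two, and $\rho_m>\gamma_m$ for all $m$.

On the second question, [4, Theorem 10] gives an approximation scheme for $m=1$ whose running time has an exponent that grows with the accuracy. Ekbatani et al. [9] recently proved that this single item problem is NP-hard and has an efficient scheme, that is, one whose exponent does not depend on the accuracy. We know of no earlier scheme for several items. We give an efficient scheme in which $m$ is part of the input and the dependence on $1/\varepsilon$ is quasi-polynomial (Theorem 16).

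For finite price lists, the scheme also handles the personalized pricing extension proposed in [4, §6]. Related work on pricing includes constant factor guarantees under random arrivals [5] and approximation schemes for a seller who chooses the order of the customers [2].

We fix the notation in §2. The threshold guarantee is proved in §3, and §4 gives matching instances. The approximation scheme occupies §5, and §6 discusses what remains open.

## 2 Problem formulation

There are $m\ge1$ items and $n$ customers. Customer $i$ accepts with probability $p_i$ and has value $v_i$, where $v_1\ge\dots\ge v_n\ge0$.

### 2.1 The expected revenue

Following [4], a strategy is a vector $y$ with $0\le y_i\le p_i$, where $y_i$ is the probability that $i$ is contacted and accepts. Let $Y_i$ be independent Bernoulli variables with means $y_i$, and let $S_y=\sum_iY_i$. A respondent with $s$ competitors is served with probability
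$$h(s)=\min\Big\{1,\frac m{s+1}\Big\}.$$
The probability $\pi_i(y)$ of a sale to $i$ and the expected revenue $V(y)$ therefore satisfy
$$\pi_i(y)=y_i\,\mathbb E\,h(S_y-Y_i),\qquad \sum_i\pi_i(y)=\mathbb E\min\{S_y,m\},\qquad V(y)=\sum_iv_i\pi_i(y).\tag{1}$$

We identify a set $A$ with the vector equal to $p_i$ on $A$ and to $0$ elsewhere. Since $V$ is affine in each coordinate, its maximum $V^*$ is attained at a set. The best threshold strategy earns
$$V^{\rm thr}=\max_{1\le k\le n}V(\{1,\dots,k\}),$$
and can be found in polynomial time [4, §3].

**Lemma 1** *If $\sum_{i\le j}\pi_i(y)\ge c\sum_{i\le j}\pi_i(y')$ for all $j$, then $V(y)\ge c\,V(y')$.*

*Proof.* With $v_{n+1}=0$ we have $V(y)=\sum_j(v_j-v_{j+1})\sum_{i\le j}\pi_i(y)$, and the coefficients are nonnegative. $\square$

### 2.2 Probabilistic tools

Throughout, $X_\lambda$ is a Poisson variable with mean $\lambda$, independent of everything else, and $d_{\rm TV}$ is the total variation distance. We use three elementary facts without comment. If $g$ takes values in $[0,1]$, then $|\mathbb Eg(U)-\mathbb Eg(U')|\le d_{\rm TV}(U,U')$. Adding a common independent summand does not increase $d_{\rm TV}$. Changing the mean of an independent Bernoulli or Poisson summand by $t$ moves the law by at most $|t|$.

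We also need three published results.

- **Log-concavity** [11]. A finite sum of independent Bernoulli and Poisson variables has a log-concave mass function supported on an interval of integers.
- **Le Cam's inequality** [12]. A sum of independent Bernoulli variables with means $q_i$ is within distance $\sum_iq_i^2$ of $X_{\sum_i q_i}$.
- **The cover theorem** [8, Theorem 1.4], which improves on [6]. For $k\ge1$ and $0<\eta\le1/2$, there is a family of at most $k\,(1/\eta)^{O(\log(1/\eta))}$ laws such that every sum of $k$ independent Bernoulli variables is within distance $\eta$ of one of them.

## 3 A sharper guarantee for threshold strategies

As in [1], we set the threshold by prescribing the expected number of sales. We prescribe it as a fraction of the sales of the optimal set, and then compare the two strategies from the viewpoint of a customer who belongs to both.

If that customer has probability $p$ and $s$ others respond, the expected fraction of items sold is
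$$f_p(s)=\frac{(1-p)\min\{s,m\}+p\min\{s+1,m\}}m .$$
Put $F_p(\lambda)=\mathbb Ef_p(X_\lambda)$ and $H(\lambda)=\mathbb Eh(X_\lambda)$. Then $F_p=(1-p)F_0+pF_1$. The identity $\lambda\,\mathbb P(X_\lambda=s)=(s+1)\mathbb P(X_\lambda=s+1)$ gives
$$\lambda H(\lambda)=mF_0(\lambda).\tag{2}$$

The function $H$ decreases strictly from $1$ to $0$, while $F_1$ is nondecreasing with limit $1$. Hence there is a unique $\lambda_m\ge0$ with $H(\lambda_m)=F_1(\lambda_m)$. Define
$$\alpha_m=F_0(m+1),\qquad \beta_m=H(\lambda_m)=F_1(\lambda_m),\qquad \rho_m=\min\{\alpha_m,\beta_m\}<1.\tag{3}$$
For $m=1$ we have $F_1\equiv1$, so $\lambda_1=0$, $\beta_1=1$ and $\rho_1=\alpha_1=1-e^{-2}$.

### 3.1 The Poisson tradeoff

Fix $p\in[0,1]$ and consider the nonnegative increments
$$a(s)=f_p(s+1)-f_p(s),\qquad b(s)=h(s)-h(s+1).$$
We have $a(s)=1/m$ for $s\le m-2$, $a(m-1)=(1-p)/m$, and $a(s)=0$ for $s\ge m$. In particular, $a(s)=0$ only when $f_p(s)=1$. Also, $b(s)>0$ exactly when $s\ge m-1$.

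**Lemma 2** *Let $U,U'$ be nonnegative integer variables whose mass functions satisfy $q'(s)q(t)\ge q(s)q'(t)$ for all $s\ge t$. Then $\mathbb Eb(U')\,\mathbb Ea(U)\ge\mathbb Eb(U)\,\mathbb Ea(U')$.*

*Proof.* The difference of the two sides is
$$\sum_{s,t}b(s)a(t)\,[q'(s)q(t)-q(s)q'(t)].$$
If $b(s)a(t)\neq0$, then $s\ge m-1\ge t$. So every term is nonnegative. $\square$

**Lemma 3** *If $(m,p)\ne(1,1)$, then $F_p$ is an increasing bijection from $[0,\infty)$ to $[p/m,1)$, and $\Psi_p=H\circ F_p^{-1}$ is decreasing and concave.*

*Proof.* Here $a(0)>0$. For $\lambda>0$ we thus have $F_p'(\lambda)=\mathbb Ea(X_\lambda)>0$ and $H'(\lambda)=-\mathbb Eb(X_\lambda)<0$. Lemma 2 applies to $X_\lambda$ and $X_{\lambda'}$ whenever $\lambda\le\lambda'$. Therefore $H'/F_p'$ is nonincreasing. $\square$

**Lemma 4** *For every $m$ we have $m-1\le\lambda_m<m$.*

*Proof.* By (2), $H(m)=F_0(m)<F_1(m)$, so $\lambda_m<m$. For the lower bound we may assume $k=m-1\ge1$. Let $q=\mathbb P(X_k=k)$. Then
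$$\mathbb E(k-X_k)^+=k\,\mathbb P(X_k\le k-1)-k\,\mathbb P(X_k\le k-2)=kq,\tag{4}$$
so $\mathbb E\min\{X_k,k\}=k-kq$. Since $\mathbb P(X_k>k)\ge\mathbb P(X_k=k+1)=kq/(k+1)$, equation (2) gives
$$H(k)=\frac{k-kq+\mathbb P(X_k>k)}k\ge1-\frac{kq}{k+1}=\frac{1+\mathbb E\min\{X_k,k\}}{k+1}=F_1(k).$$
Hence $\lambda_m\ge k$. $\square$

### 3.2 Comparing two sets of competitors

For a given level of sales, Poisson competition is the worst a customer can face. For $p=0$ this follows from [1, Lemma 2]. We need it for every $p$ and give a direct proof.

**Lemma 5** *If $U$ is a finite sum of independent Bernoulli variables and $\mathbb Ef_p(U)<1$, then $\mathbb Eh(U)\ge\Psi_p(\mathbb Ef_p(U))$.*

*Proof.* The hypothesis excludes $(m,p)=(1,1)$. It suffices to replace the Bernoulli summands by Poisson ones, one at a time, preserving the expectation of $f_p$ and not increasing that of $h$.

Write the current sum as $R+Y$, where $Y$ is the summand to be replaced. Since $\mathbb Ef_p(R)<1$, we have $\mathbb Ea(R)>0$. Set
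$$\kappa=\frac{\mathbb Eb(R)}{\mathbb Ea(R)},\qquad \varphi(j)=\mathbb E\big[h(R+j)+\kappa f_p(R+j)\big].$$
The mass function $q$ of $R$ is log-concave, so $q(s-j)q(t)\ge q(s)q(t-j)$ for $s\ge t$ and $j\ge0$. Lemma 2, applied to $R$ and $R+j$, yields
$$\varphi(j+1)-\varphi(j)=\kappa\,\mathbb Ea(R+j)-\mathbb Eb(R+j)\le0,$$
with equality for $j=0$. Thus $\varphi(j)\le\varphi(0)=\varphi(1)$ for all $j\ge0$.

As $\nu$ grows from $0$, the quantity $\mathbb Ef_p(R+X_\nu)$ moves continuously from $\mathbb Ef_p(R)$ towards $1$. Choose $\nu$ so that it equals $\mathbb Ef_p(R+Y)$. We have $\mathbb E\varphi(X_\nu)\le\varphi(0)=\mathbb E\varphi(Y)$. The terms involving $f_p$ cancel, leaving $\mathbb Eh(R+X_\nu)\le\mathbb Eh(R+Y)$. $\square$

**Lemma 6** *Let $U$ be a finite sum of independent Bernoulli variables and $W$ a nonnegative integer variable. If $\mathbb Ef_p(U)=\rho_m\,\mathbb Ef_p(W)$, then $\mathbb Eh(U)\ge\rho_m\,\mathbb Eh(W)$.*

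*Proof.* Since $\mathbb Ef_p(U)\le\rho_m<1$, Lemmas 3 and 5 apply. Let $r=\mathbb P(W\ge m)$. Separating the events $W\le m-1$ and $W\ge m$ gives
$$\mathbb Ef_p(W)\le(1-r)\Big(1-\frac{1-p}m\Big)+r,\qquad \mathbb Eh(W)\le(1-r)+r\,\frac m{m+1}.\tag{5}$$
By (2) and Lemma 4, $F_0(\lambda_m)\ge\beta_m(m-1)/m$. Hence
$$F_p(\lambda_m)\ge\rho_m\Big(1-\frac{1-p}m\Big),\qquad H(\lambda_m)\ge\rho_m.\tag{6}$$
By $F_p\ge F_0$ and (2),
$$F_p(m+1)\ge\rho_m,\qquad H(m+1)\ge\rho_m\frac m{m+1}.\tag{7}$$
The first inequalities in (5)–(7) show that $\mathbb Ef_p(U)\le(1-r)F_p(\lambda_m)+rF_p(m+1)$. Since $\Psi_p$ is decreasing and concave,
$$\mathbb Eh(U)\ge\Psi_p(\mathbb Ef_p(U))\ge(1-r)H(\lambda_m)+rH(m+1).$$
By the second inequalities in (5)–(7), this is at least $\rho_m\,\mathbb Eh(W)$. $\square$

### 3.3 Choosing the threshold

**Proposition 7** *Every instance with $m$ items satisfies $V^{\rm thr}\ge\rho_mV^*$.*

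*Proof.* Let $A$ be an optimal set. Starting from $y=0$, raise $y_1$ to $p_1$, then $y_2$ to $p_2$, and so on. The expected number of sales moves continuously from $0$ to at least that of $A$. So some $y=(p_1,\dots,p_{k-1},y_k,0,\dots,0)$ satisfies
$$\mathbb E\min\{S_y,m\}=\rho_m\,\mathbb E\min\{S_A,m\}.\tag{8}$$

Let $i\in A$ with $i<k$, and let $U$ and $W$ count the respondents other than $i$ under $y$ and $A$, respectively. Conditioning on the reply of $i$ turns (8) into $\mathbb Ef_{p_i}(U)=\rho_m\mathbb Ef_{p_i}(W)$. Lemma 6 and (1) give $\pi_i(y)\ge\rho_m\pi_i(A)$. This also holds for $i\notin A$, since then $\pi_i(A)=0$.

The hypothesis of Lemma 1, with $c=\rho_m$, thus holds for $j<k$. For $j\ge k$, (1) and (8) give
$$\sum_{i\le j}\pi_i(y)=\rho_m\sum_{i\le n}\pi_i(A)\ge\rho_m\sum_{i\le j}\pi_i(A).$$
Hence $V(y)\ge\rho_mV^*$. As $V$ is affine in $y_k$, one of $\{1,\dots,k-1\}$ and $\{1,\dots,k\}$ earns at least $V(y)$. $\square$

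## 4 Matching instances

The hard example in [1] combines a rare high value with a Poisson crowd. We place reliable customers just behind such a crowd, where a threshold cannot reach them without taking the whole crowd. We also use a version in which the valuable customer always accepts.

**Proposition 8** *For every $m$ there are instances in which $V^{\rm thr}/V^*$ is arbitrarily close to $\rho_m$.*

*Proof.* We treat two choices of parameters together:
$$(p,\lambda^\circ,s)=(0,\,m+1,\,m)\qquad\text{and, if } m\ge2,\qquad(p,\lambda^\circ,s)=(1,\,\lambda_m,\,m-1).$$
In both cases $\lambda^\circ>0$. Let $c=-mF_p'(\lambda^\circ)/H'(\lambda^\circ)>0$. By Lemma 3, the function $x\mapsto c\Psi_p(x)+mx$ is concave, and it is stationary at $F_p(\lambda^\circ)$. Therefore $cH+mF_p$ attains its maximum $M$ at $\lambda^\circ$. Letting $\lambda\to\infty$ shows that $M\ge m$.

For small $\delta>0$, list the following customers in order:

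- one customer with $p_1=\max\{p,\delta\}$ and $v_1=1+c/p_1$;
- $\lceil\delta^{-3/2}\rceil$ customers with probability $\delta$ and value $1$;
- $m$ customers with probability $1$ and value $1$.

If a set contains customer 1 and $U$ counts its other respondents, then by (1) its revenue is
$$c\,\mathbb Eh(U)+m\,\mathbb Ef_{p_1}(U).\tag{9}$$

Let $\delta\to0$, and note that $|f_{p_1}-f_p|\le\delta$. If a threshold set has $j$ customers from the second group and none from the third, Le Cam's inequality gives $d_{\rm TV}(U,X_{j\delta})=O(\sqrt\delta)$, uniformly in $j$. Its revenue is thus at most $M+o(1)$. A threshold set that reaches the third group contains the entire second group, so it earns at most $m+cH(\delta^{-1/2})+o(1)=m+o(1)$. Hence $V^{\rm thr}\le M+o(1)$.

Now take customer 1 and $s$ customers from the third group, so that $U=s$ in (9). For the first choice of parameters this earns $cm/(m+1)+m$, while $M=\alpha_m\,(cm/(m+1)+m)$ by (2). For the second it earns $c+m$, while $M=\beta_m(c+m)$.

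The ratio $V^{\rm thr}/V^*$ is therefore at most $\alpha_m+o(1)$ and $\beta_m+o(1)$, respectively. For $m=1$ the first choice suffices, since $\rho_1=\alpha_1$. $\square$

The ties are inessential, as a small perturbation makes the values strictly decreasing.

Table 1 evaluates (3) for small $m$. Its entries can be checked with finite sums, because
$$\mathbb E\min\{X_\lambda,k\}=k-e^{-\lambda}\sum_{s<k}(k-s)\frac{\lambda^s}{s!}$$
and $\beta_m$ lies between $H(\lambda)$ and $F_1(\lambda)$ for every $\lambda$. For instance, $\lambda=1.245$ gives $0.8559<\beta_2<0.8561$, and $\lambda=2.31$ gives $\beta_3>0.8565$.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\lambda_m$ | 0 | 1.24 | 2.31 | 3.34 | 4.36 | 5.37 | 6.38 |
| $\alpha_m$ | 0.865 | 0.876 | 0.884 | 0.891 | 0.896 | 0.901 | 0.905 |
| $\rho_m$ | **0.865** | **0.856** | **0.857** | **0.865** | **0.872** | **0.879** | **0.885** |
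| Best of [1, 4] | 0.667 | 0.729 | 0.776 | 0.805 | 0.825 | 0.839 | 0.851 |

*Table 1. Exact ratios and earlier guarantees, rounded.*

**Theorem 9** *For every $m\ge1$, the infimum of $V^{\rm thr}/V^*$ over instances with $m$ items and $V^*>0$ is the number $\rho_m$ in (3). Moreover,*
$$\rho_1=1-e^{-2},\qquad \gamma_m<\rho_m\le\gamma_m+\frac1m,\qquad \rho_m\ge\rho_2>0.855 .$$

*Proof.* The first claim combines Propositions 7 and 8. By (2) and (4), $\gamma_m=F_0(m)=H(m)$. Since $0<F_0'\le1/m$, we get $\gamma_m<\alpha_m\le\gamma_m+1/m$. Since $\lambda_m<m$, we get $\beta_m>\gamma_m$.

The last claim follows for $m\le7$ from the values above. For $m\ge8$, the sequence $\gamma_m$ is increasing because $(1-\gamma_{m+1})/(1-\gamma_m)=(1+1/m)^m/e<1$. Hence $\rho_m>\gamma_8>0.86$. $\square$

## 5 An approximation scheme for any number of items

We now let each customer have a finite menu of *options* $o=(p_o,v_o)$, for example one for each price. A *plan* $A$ gives each customer at most one option. Write $S_A$ for its number of respondents and $w_o=p_ov_o$. Its revenue, *mass* and *weight* are
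$$V(A)=\sum_{o\in A}w_o\,\mathbb Eh(S_{A\setminus o}),\qquad \mu(A)=\sum_{o\in A}p_o,\qquad w(A)=\sum_{o\in A}w_o .$$
Let $N$ be the total number of options and $V^*$ the largest revenue of a plan. We discard options of zero weight and assume that some option remains. Menus of size one give the problem of §2.

We use the linear relaxation of the multiple-choice knapsack problem,
$$\mathrm{LP}(t)=\max\Big\{\sum_ow_ox_o:\ \sum_op_ox_o\le t,\ \ \sum_{o\text{ in the menu of }i}x_o\le1\ \ \forall i,\ \ x\ge0\Big\}.$$
It has a standard greedy solution [14]. For each customer, form the increasing part of the upper concave envelope of the origin and the points $(p_o,w_o)$. Then take the edges of all envelopes by decreasing slope until the budget or the edges run out, with at most one edge taken fractionally.

Taking that edge in full gives the *greedy plan for budget $t$*. Its weight is at least $\mathrm{LP}(t)$, and its mass is at most $t+\max_op_o$. The edges are found and sorted in $O(N\log N)$ operations.

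Assume that $1/\varepsilon\ge10$ is an integer, and set
$$P=\frac3{\varepsilon^2},\quad \delta=\frac\varepsilon{P^2},\quad K=\frac P\delta,\quad T=K+\frac{KP}\varepsilon,\quad Z=\frac T{\delta^2},\quad \tau=\frac\varepsilon{Z^2},\quad \eta=\frac{\varepsilon\tau}{Z^2}.$$
All these numbers and their reciprocals are bounded by polynomials in $1/\varepsilon$.

An option is *small* if $p_o\le\delta$ and *large* otherwise. A large option lies in the *cell* $\lceil p_o/\delta^2\rceil$. In each cell, rank the customers having an option there by the largest weight of such an option. Mark the first $T$ of them, or all if there are fewer. The marked customers form the *core*, which has at most $Z$ members.

> **ALGORITHM — CORE**
> if $m\ge\varepsilon^{-2}$, return the greedy plan for budget $m$
> scale the values so that $\mathrm{LP}(m)=1$, and find the core
> for $j=0,\dots,K$, let $B_j$ be the greedy plan for budget $j\delta$ on the small options of customers outside the core
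> build the list $\mathcal L$ of plans on the core given by Lemma 15
> compute the score $\sigma_j(R)$ of (11) within $\varepsilon$, for all $j$ and all $R\in\mathcal L$
> return the plan $R\cup B_j$ with the highest computed score.

Bounding the mass and separating small from large probabilities follow [4, §5]. Poisson approximation was developed as a tool for stochastic optimization by Li and Yuan [13]. De [7] combined the structure of Bernoulli sums with dynamic programming for stochastic knapsack, and thinning the states of a dynamic program goes back to Ibarra and Kim [10].

The difficulty here is that the law of $S_A$ does not determine the revenue. Lemma 14 shows that two perturbed laws approximately do.

### 5.1 Bounding the mass

**Lemma 10** *We have $V^*\le\mathrm{LP}(m)$, and the greedy plan $G$ for budget $m$ satisfies*
$$V(G)\ge\max\{1/3,\ 1-4/\sqrt m\}\,\mathrm{LP}(m).$$

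*Proof.* Given a plan $A$, set $x_o=\mathbb Eh(S_{A\setminus o})$ on $A$ and $x_o=0$ elsewhere. By (1), this is feasible for $\mathrm{LP}(m)$ and has objective value $V(A)$.

Let $S=S_G$, whose mean and variance are at most $m+1$. Since $h$ is nonincreasing, $V(G)\ge\mathrm{LP}(m)\,\mathbb Eh(S)$. From $h(s)\ge m/(m+s)$ and Jensen's inequality, $\mathbb Eh(S)\ge m/(2m+1)\ge1/3$. Finally,
$$1-\mathbb Eh(S)\le\frac{\mathbb E(S+1-m)^+}m\le\frac{2+\sqrt{m+1}}m\le\frac4{\sqrt m}.\qquad\square$$

This settles the case $m\ge\varepsilon^{-2}$. In Lemmas 11–15 we assume $m<\varepsilon^{-2}$ and $\mathrm{LP}(m)=1$. Then
$$1/3\le V^*\le1,\qquad w(A)\le\max\{1,\mu(A)\}\ \text{ for every plan }A.\tag{10}$$
The second bound holds because the indicator of $A$, multiplied by $\min\{1,m/\mu(A)\}$, is feasible for $\mathrm{LP}(m)$. In particular, every $w_o$ is at most $1$.

**Lemma 11** *Some plan $A$ has $\mu(A)\le P$ and $V(A)\ge V^*-\varepsilon$.*

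*Proof.* Suppose an optimal plan has mass above $P$. Order its options by decreasing value, and let $A$ be the longest initial part with mass at most $P$. Then $\mu(A)>P-1\ge\max\{2m,4/\varepsilon\}$. Chebyshev's inequality gives $\mathbb P(S_A<m)\le4/\mu(A)\le\varepsilon$.

So $A$ sells at least $(1-\varepsilon)m$ items in expectation, whereas the optimal plan sells at most $m$. Each retained option also leads to a sale at least as often as before. Lemma 1, applied to the options of the optimal plan, gives $V(A)\ge(1-\varepsilon)V^*\ge V^*-\varepsilon$. $\square$

### 5.2 Reducing to the core

**Lemma 12** *There is a plan of mass at most $P+1$ and revenue at least $V^*-3\varepsilon$ in which only core customers hold large options, and the small options have total mass at most $P$.*

*Proof.* Start from the plan $A$ of Lemma 11. It has weight at most $P$ and at most $K$ large options.

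Suppose a customer outside the core holds a large option $o$. Then $T$ customers were marked for the cell of $o$, and each has an option there of weight at least $w_o$. At least $T-K$ of them currently hold a small option or nothing. One of these holds weight at most $P/(T-K)=\varepsilon/K$. Delete that customer's current option, if any, and replace $o$ by that customer's heaviest option in the cell.

This step preserves the number of large options and creates no small ones. After at most $K$ steps, all large options are held in the core, and each has been replaced at most once. The deleted options have total weight at most $\varepsilon$. The replacements do not decrease weights, and they change the probabilities by at most $K\delta^2=P\delta$ in total. This gives both mass bounds.

Deleting competitors cannot lower a service probability. So for each kept or replaced option, the factor $\mathbb Eh(S_{A\setminus o})$ drops by at most $P\delta$. The revenue therefore drops by at most $\varepsilon+P^2\delta=2\varepsilon$. $\square$

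The plan $B_j$ has mass at most $(j+1)\delta$. We model its respondents by a Poisson variable with the slightly larger mean $\ell_j=(j+1)\delta/(1-\delta)$. Let $g_j(s)=\mathbb Eh(s+X_{\ell_j})\in[0,1]$. The *score* of a plan $R$ on the core is
$$\sigma_j(R)=\sum_{o\in R}w_o\,\mathbb Eg_j(S_{R\setminus o})+w(B_j)\,\mathbb Eg_j(S_R).\tag{11}$$

**Lemma 13** *For every plan $R$ on the core and every $j$, we have $V(R\cup B_j)\ge\sigma_j(R)$. For some $R$ and $j$, we have $\sigma_j(R)\ge V^*-11\varepsilon$.*

*Proof.* For $p\le\delta$ we have $-\ln(1-p)\le p/(1-\delta)$. A Bernoulli variable of mean $p$ is thus stochastically dominated by $X_{p/(1-\delta)}$. Hence $S_{B_j}$ and all $S_{B_j\setminus o}$ are dominated by $X_{\ell_j}$. The first claim follows because $h$ is nonincreasing.

Write the plan of Lemma 12 as $R\cup B$, where $R$ is its part on the core. Let $j=\lceil\mu(B)/\delta\rceil\le K$. Then $w(B_j)\ge w(B)$ and
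$$0\le\ell_j-\mu(B)\le\frac{\delta(\mu(B)+2)}{1-\delta}\le2P\delta .$$
By Le Cam's inequality, $S_B$ is within $3P\delta$ of $X_{\ell_j}$, and each $S_{B\setminus o}$ is within $4P\delta$ of it. Since $w(R\cup B)\le2P$ by (10),
$$\sigma_j(R)\ge V(R\cup B)-8P^2\delta\ge V^*-11\varepsilon.\qquad\square$$

### 5.3 A short list of plans

For each option define two probabilities
$$p_o^-=p_o-\tau w_op_o,\qquad p_o^+=p_o+\tau w_o(1-p_o).$$
They lie in $[0,1]$, are within $\tau$ of $p_o$, and differ by exactly $\tau w_o$. Let $S_R^-$ and $S_R^+$ be the corresponding Bernoulli sums over a plan $R$, and put
$$D(R,R')=\max\{d_{\rm TV}(S_R^-,S_{R'}^-),\ d_{\rm TV}(S_R^+,S_{R'}^+)\}.$$

**Lemma 14** *If $R,R'$ are plans on the core with $D(R,R')\le2Z\eta$, then $|\sigma_j(R)-\sigma_j(R')|\le10\varepsilon$ for every $j$.*

*Proof.* Let $\Gamma(s)=\sum_{0\le t<s}g_j(t)$. The expectation of $\Gamma$ at a Bernoulli sum is affine in each probability. Its slope is the expectation of $g_j$ at the sum of the other variables. Raising the probabilities from $p_o^-$ to $p_o^+$ one at a time therefore gives
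$$\mathbb E\Gamma(S_R^+)-\mathbb E\Gamma(S_R^-)=\tau\sum_{o\in R}w_o\,\mathbb Eg_j(U_o).$$
Here $U_o$ is a Bernoulli sum over $R\setminus o$ whose probabilities are within $\tau$ of the original ones. Thus $d_{\rm TV}(U_o,S_{R\setminus o})\le\tau Z$, and likewise $d_{\rm TV}(S_R^-,S_R)\le\tau Z$. Define
$$\Lambda(R)=\frac1\tau\sum_{t=0}^{Z-1}g_j(t)\big[\mathbb P(S_R^+>t)-\mathbb P(S_R^->t)\big]+w(B_j)\,\mathbb Eg_j(S_R^-).$$
Its first term equals $[\mathbb E\Gamma(S_R^+)-\mathbb E\Gamma(S_R^-)]/\tau$. As $w(R)\le Z$ and $w(B_j)\le P+1\le Z$, we obtain
$$|\sigma_j(R)-\Lambda(R)|\le2\tau Z^2=2\varepsilon,$$
and the same holds for $R'$. Finally,
$$|\Lambda(R)-\Lambda(R')|\le\Big(\frac{2Z}\tau+Z\Big)D(R,R')\le\frac{6Z^2\eta}\tau=6\varepsilon.\qquad\square$$

**Lemma 15** *In $O(N\log N)+(1/\varepsilon)^{O(\log(1/\varepsilon))}$ operations one can build a list $\mathcal L$ of $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ plans on the core such that every plan on the core is within $D$-distance $2Z\eta$ of a member of $\mathcal L$.*

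*Proof.* In each core menu, retain one option for each occurring value of $(\lfloor p_o^-/\eta\rfloor,\lfloor p_o^+/\eta\rfloor)$. This takes $O(N\log N)$ operations and leaves at most $(1+1/\eta)^2$ options per menu.

Start with the list containing the empty plan, and process the core customers in turn. Extend every listed plan by each retained option of the current customer, and also by no option. Scan these extensions, keeping one only if its distance from all those already kept exceeds $\eta$. The kept plans form the new list.

We claim that after $t$ steps every plan on the first $t$ customers is within $2t\eta$ of the list. Replace its part on the first $t-1$ customers by a listed plan, which by induction costs at most $2(t-1)\eta$. Replacing its last option by a retained one costs at most $\eta$. Passing to a kept plan costs at most another $\eta$. This proves the claim.

To bound the size of a list, apply the cover theorem to sums of $Z$ variables with radius $\eta/2$, padding shorter sums with zeros. Assign to each listed $R$ a pair of laws from the cover, within $\eta/2$ of $S_R^-$ and $S_R^+$ respectively. Two plans with the same pair would be within $\eta$ of each other, so the assignment is injective. Every list therefore has at most
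$$Z^2(1/\eta)^{O(\log(1/\eta))}=(1/\varepsilon)^{O(\log(1/\varepsilon))}$$
members. The cover itself need not be constructed.

We store the two mass functions with each plan. An extension or a comparison then takes $O(Z)$ operations, which gives the time bound. $\square$

### 5.4 Accuracy and running time

We count comparisons and integer rounding as arithmetic operations.

**Theorem 16** *There is a deterministic algorithm which, given any number $m$ of items, menus with $N$ options in total, and $\varepsilon\in(0,1/2)$, returns a plan with revenue at least $(1-\varepsilon)V^*$ in*
$$O(N\log N)+(1/\varepsilon)^{O(\log(1/\varepsilon))}$$
*arithmetic operations. The implied constants are absolute. For rational input, all numbers have bit length polynomial in the input length and $1/\varepsilon$.*

*Proof.* Consider first Algorithm CORE with $1/\varepsilon\ge10$ an integer. If $m\ge\varepsilon^{-2}$, it earns at least $(1-4\varepsilon)V^*$ by Lemma 10.

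Otherwise, Lemmas 13–15 give $R\in\mathcal L$ and $j$ with $\sigma_j(R)\ge V^*-21\varepsilon$. Scores are computed within $\varepsilon$, so the chosen pair has score at least $V^*-23\varepsilon$. By Lemma 13 and (10), the output earns at least
$$V^*-23\varepsilon\ge(1-69\varepsilon)V^*.$$
Running the algorithm with $1/\lceil69/\varepsilon\rceil$ in place of $\varepsilon$ gives the stated accuracy.

The core is found by sorting. The plans $B_j$ are initial parts of one sorted sequence of edges, so one scan gives all their weights, and only the chosen plan is written out. Lemma 15 bounds the cost of $\mathcal L$. Each score involves at most $Z$ Bernoulli variables and a Poisson variable of mean at most $2P$. Convolution and truncation of the Poisson series give a rational approximation within $\varepsilon$ in $(1/\varepsilon)^{O(1)}$ operations.

Finally, $\mathrm{LP}(m)$ and the weights $w(B_j)$ have polynomial bit length, and each stored law is a convolution of at most $Z$ rational Bernoulli laws. This proves the claim on bit lengths. $\square$

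## 6 Final remarks

By Theorem 9, a seller who restricts herself to thresholds loses less than $14.5\%$ of the optimal revenue, whatever her inventory. The worst-case loss is not monotone in $m$: it is larger with two items than with one. For large $m$ it is asymptotic to $1/\sqrt{2\pi m}$, since $\rho_m$ is within $1/m$ of $\gamma_m$. These statements concern one option per customer, and we make no claim about threshold rules for menus.

Theorem 16 reaches accuracy $2^{-O(\sqrt{\log N})}$ in polynomial time and any inverse polynomial accuracy in quasi-polynomial time. It is not a fully polynomial scheme, and we do not know whether one exists, even for $m=1$. The size bound in the cover theorem is essentially optimal [8, Theorem 1.5], so a better cover alone will not settle this question.
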